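# The price of keeping almost perfect monitoring with a noisy mediator, with and without delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator with a noisy view of the action profile can help the players of a dynamic game to monitor each other. Suppose that there are $N$ profiles, that his signal is independent of the private signals given the profile, and that forwarding it in full would give every player $\varepsilon$-perfect monitoring. We determine, up to an additive constant, the worst-case number of bits needed for $C\varepsilon$-perfect monitoring. Let $1<C_0\le C\le 1/\varepsilon$ and $\Lambda=\log(1/\varepsilon)/\log C$. For i.i.d. profiles with a full-support law $p$ and arbitrary block codes, the price per stage is $(\frac N2-1)\log\Lambda$ when $N$ is even, and $(\frac{N-3}2+\max_a p(a))\log\Lambda$ when $N$ is odd. With fixed-length messages and no delay, it is $\lfloor N/2\rfloor\log\Lambda$. The additive constant depends only on $N$ and $C_0$. The lower bounds need only one imperfectly informed player. The upper bounds come from one public message, computed without knowledge of $p$ or of the players' monitoring. For $N\ge3$ and fixed $C$, both prices therefore diverge as $\varepsilon\to0$, although they are bounded at $\varepsilon=0$.

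## I. Introduction

What the players of a dynamic game can sustain depends on what they see of each other's actions. Several folk theorems require almost perfect monitoring, meaning that each player identifies the action profile with a small enough error probability [2], [3]. When the private signals fall short of this, Le Treust and Lasaulce [1] add a non-strategic mediator, who makes his own noisy observation and broadcasts a summary of it. They call the ratio between the size of the summary and the size of the source the price of re-establishing $\varepsilon$-perfect monitoring. Their scheme works under a graph-coloring condition, which sorts the profiles into classes that the mediator can recognize. They leave the general case open, because the precision of two parallel signals is hard to describe. They take a price of 1, the cost of sending the profiles themselves, to be the worst case.

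A mediator who cannot name the profile may, however, have more to say than its name. The players may need to know how strongly his signal favors one profile over another. How many bits does it take to preserve the precision that the two signals hold together? Does block coding help? We answer both questions in the worst case over all monitoring structures of the model in [1].

Suppose that there are $N$ profiles and that forwarding the mediator's signal gives error at most $\varepsilon$. We ask for error at most $C\varepsilon$, where $C\le1/\varepsilon$ stays bounded away from 1. Put $\Lambda=\log(1/\varepsilon)/\log C$ and

$$
\kappa(p)=\begin{cases}\dfrac N2-1,& N\text{ even},\\[2mm] \dfrac{N-3}{2}+\max_a p(a),& N\text{ odd}.\end{cases}
$$

We prove matching upper and lower bounds, up to an additive constant, in three settings.

| Signalling | Worst-case bits per stage |
|---|---|
| Block codes, i.i.d. profiles with full-support law $p$ | $\kappa(p)\log\Lambda$ |
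| No delay, fixed length | $\lfloor N/2\rfloor\log\Lambda$ |
| No delay, expected length, arbitrary play | $\lfloor (N-1)/2\rfloor\log\Lambda$ |

The first line is the main result. For $N\ge 3$ it shows that the price of [1] has no upper bound in terms of $N$ and $p$ once general structures are admitted. It also shows that the law of play matters to first order exactly when $N$ is odd.

For a fixed structure and one player, the optimal rate is a Wyner–Ziv problem with a variational formula [4], [5]. For many decoders, see the bounds in [6]. These results do not say how large the rate can become. The closest results on that question concern channel quantization.

- Kartowsky and Tal [7] give the optimal power law for the additive loss of mutual information. Gül [8] studies worst-case losses in decentralized binary testing.
- Bhatt, Nazer, Ordentlich and Polyanskiy [9] preserve a fraction of a small mutual information $\beta$. They show that $\Theta(\log(1/\beta))$ levels are needed for two hypotheses. For a fraction close to 1, they show that $O(\log^{N-1}(1/\beta))$ levels suffice and conjecture that this is tight.
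- Pensia, Jog and Loh [10] find a similar logarithm for the Hellinger distance.

We preserve a small error probability instead. The standard device of binning the likelihoods (see, e.g., [9], [11]) gives $(N-1)\log\Lambda+O(1)$ bits here, and we know of no better general bound in the literature. Our results at least halve this coefficient and show that the new coefficients are optimal.

Sec. II sets up the model. Sec. III constructs the message and the matching example, and gives the price with delay. Sec. IV treats reconstruction without delay, and Sec. V returns to the prisoner's dilemma of [1]. The proofs are in the Appendix.

## II. System Model

All alphabets are finite, logarithms are in base 2, and $[L]=\{1,\dots,L\}$. The set of profiles $\mathcal A$ has $N\ge2$ elements. A monitoring structure $\mathcal M$ consists of a channel $m:\mathcal A\to\Delta(\mathcal Q)$ for the mediator and a channel $g_i:\mathcal A\to\Delta(\mathcal S_i)$ for each player $i$.

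As in [1], the mediator's signal $Q$ is independent of the private signals $S_i$ given the profile $A$, and the channels are memoryless. We write $\mathbb P_a$ for probabilities given $A=a$.

**Definition 1.** A signal $\Sigma$ is *$\varepsilon$-perfect* [1]–[3] if some function $d$ satisfies $\mathbb P_a[d(\Sigma)\ne a]\le\varepsilon$ for all $a$. The structure $\mathcal M$ is *$\varepsilon$-revealing* if $(S_i,Q)$ is $\varepsilon$-perfect for every player $i$.

**Definition 2.** Let the profiles be i.i.d. with a full-support law $p$. An *$(n,M)$-code* consists of a possibly randomized encoder $\mathcal Q^n\to[M]$ and decoders $[M]\times\mathcal S_i^n\to\mathcal A^n$. It has *precision* $\varepsilon'$ if the outputs $\hat A_{i,t}$ satisfy

$$
\frac1n\sum_{t=1}^n\mathbb P[\hat A_{i,t}\ne a\mid A_t=a]\le\varepsilon'\qquad\text{for all } i,a .
$$

Let $R^\infty(\mathcal M,p,\varepsilon')$ be the infimum of $\frac1n\log M$ over such codes. Let $R^1(\mathcal M,\varepsilon')$ be the minimum of $\log M$ when $n=1$, which does not depend on $p$.

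The block schemes of [1] deliver a stage-by-stage message with vanishing failure probability. They are codes in this sense, up to an arbitrarily small increase of $\varepsilon'$.

**Definition 3.** The worst-case prices, in bits, are

$$
\Pi^\infty(p,\varepsilon,C)=\sup_{\mathcal M}R^\infty(\mathcal M,p,C\varepsilon),\qquad \Pi^1(\varepsilon,C)=\sup_{\mathcal M}R^1(\mathcal M,C\varepsilon).
$$

The suprema range over all $\varepsilon$-revealing structures on $\mathcal A$, with any number of players and any signal alphabets.

Throughout the paper we fix $C_0>1$ and assume

$$
C_0\le C\le 1/\varepsilon,\qquad \Lambda=\frac{\log(1/\varepsilon)}{\log C}\ \ge1 .
$$

Constants hidden in $O(\cdot)$ depend only on $N$ and $C_0$.

## III. Reconstruction of Almost Perfect Monitoring with Delay

We first describe a message that nearly preserves every Bayes error. Its main part is a maximal point of a system of pairwise constraints, and we bound its entropy by counting such points. We then give a structure on which no code does better, up to an additive constant.

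### A. The Pairwise Ranks

Put

$$
\delta=\frac{C-1}{8N},\qquad \delta_0=\frac{C_0-1}{8N},\qquad\lambda=1+\delta .
$$

Let $L$ be the least positive integer with $\lambda^{1-L}\le\delta\varepsilon$, and define the levels $\ell_j=\lambda^{j-L}$ for $j\in[L]$. Since $\lambda^{8N}\ge C$ and $\delta\ge\delta_0$, we have $L=O(\Lambda)$. Let $T=O(1)$ be the least positive integer with $(N-1)(1+\delta_0)^{1-T}\le\min(\delta_0,1)$.

For each pair $a\ne b$, fix a total order $\preceq_{ab}$ on $\mathcal Q$ along which $m(q|a)/m(q|b)$ is nondecreasing. Signals for which the ratio is $0/0$ are placed anywhere. Choose these orders so that $\preceq_{ba}$ is the reverse of $\preceq_{ab}$.

**Definition 4.** The *rank* of $q$ for $a$ against $b$ is

$$
\xi_{ab}(q)=\min\Big\{j\in[L]:\ \sum_{q'\preceq_{ab}\,q}m(q'|a)\le\ell_j\Big\}.
$$

This is a rounded p-value of the likelihood-ratio test of $a$ against $b$. The set $\{\xi_{ab}\le j\}$ is an initial segment of $\preceq_{ab}$, and

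$$
\mathbb P_a[\xi_{ab}(Q)\le j]\le\ell_j .\tag{1}
$$

**Definition 5.** A *pairwise system* is a set

$$
D=\{y\in[L]^{\mathcal A}:\ (y_a,y_b)\in D_{ab}\text{ for all }a\ne b\},
$$

where each $D_{ab}\subseteq[L]^2$ is downward closed and $D_{ba}$ is its transpose. We write $\max D$ for the set of its maximal points in the coordinatewise order. The *system of the mediator* is given by

$$
D_{ab}=\{(j,k):\ j\le\xi_{ab}(q)\text{ and }k\le\xi_{ba}(q)\text{ for some }q\}.
$$

For each $q$, the vector $(\min_{b\neq a}\xi_{ab}(q))_{a\in\mathcal A}$ belongs to this system. Fix a point $y(q)\in\max D$ above it. By (1) and the union bound,

$$
\mathbb P_a[y_a(Q)\le j]\le(N-1)\ell_j .\tag{2}
$$

The mediator also records how far each rank lies above $y$, up to the cutoff $T$:

$$
\zeta_{ab}(q)=\begin{cases}\min\{\xi_{ab}(q)-y_a(q),\,T\}&\text{if }\xi_{ab}(q)\ge y_a(q),\\ -1&\text{otherwise.}\end{cases}
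$$

His summary is $h(q)=(y(q),\zeta(q))$. It depends only on $m$, $\varepsilon$, $C$ and $C_0$.

For weights $\pi\in\mathbb R_+^{\mathcal A}$ with sum $|\pi|$, let

$$
B(\pi,\Sigma)=\min_d\sum_a\pi_a\,\mathbb P_a[d(\Sigma)\ne a]
$$

be the Bayes error of a signal $\Sigma$.

**Proposition 1.** For every channel $m$ and every $\pi\in\mathbb R_+^{\mathcal A}$,

$$
B(\pi,h(Q))\le B(\pi,Q)+\frac{C-1}{4}\big(B(\pi,Q)+\varepsilon|\pi|\big).
$$

*Proof.* See Appendix A.

The inequality holds for all weights at once. A private signal only changes the weights, so the mediator does not need to know the players' monitoring.

### B. The Rate of the Message

By (2), the coordinate of $y$ indexed by the true profile is usually close to $L$. The rate is therefore governed by the slices

$$
D_a(t)=\{y\in\max D:\ y_a=L-t\}
$$

for small $t\ge0$.

**Proposition 2.** Every pairwise system has the following properties.

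1. $|\max D|\le N^NL^{\lfloor N/2\rfloor}$.
2. $|D_a(t)|\le N^NL^{\lfloor (N-1)/2\rfloor}$ for all $a$ and $t$.
3. If $N$ is odd and $a\ne a'$, then for all $t,t'\ge 0$,
$$
\min\{|D_a(t)|,|D_{a'}(t')|\}\le N^N(1+t+t')\,L^{(N-3)/2}.
$$

*Proof.* See Appendix B.

The exponent in the first item is familiar from the complexity of unions of axis-parallel cubes and orthants [12], and from the dimension of tight spans [13]. We include a direct proof because the other items reuse it. The third item says that, for odd $N$, only one profile can have large slices near the top. This is the source of the term $\max_a p(a)$.

The message actually sent is $X=(h(Q),U)$. Here $U$ is an independent uniform symbol in $[V]$, and $V=O(1)$ is the least positive integer with $1+2/V<2C_0/(1+C_0)$. The symbol $U$ lets the players use deterministic decoders, as Definition 1 requires.

**Proposition 3.** For every channel $m$, the message $X$ has the following properties.

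1. There is $C'<C$ such that, for every private monitoring with $(S_i,Q)$ $\varepsilon$-perfect, the signal $(S_i,X)$ is $C'\varepsilon$-perfect.
2. $X$ takes $O(\Lambda^{\lfloor N/2\rfloor})$ values.
3. For every $p\in\Delta(\mathcal A)$,
$$
\sum_ap(a)H(X\mid A=a)\le\kappa(p)\log\Lambda+O(1).
$$

*Proof.* See Appendix C.

### C. A Structure That Forces This Rate

Let $G=\lceil\log(1/\varepsilon)\rceil$. Split $\mathcal A$ into $\lfloor N/2\rfloor$ ordered pairs $e=(b,b')$. If $N$ is odd, one profile $a_0$ of our choice is left out. For a *label* $z\in\mathcal A\cup\{*\}$, let $\mathcal E_z$ be the set of pairs that do not contain $z$.

**Definition 6.** The structure $\mathcal M^*$ is defined as follows.

*The mediator* observes $q=(z,j)$, where $z$ is a label and $j\in[G]^{\mathcal E_z}$. Put $u_z=G^{-|\mathcal E_z|}$. For $e=(b,b')\in\mathcal E_z$, set

$$
m(z,j\mid b)=\frac{u_z}{N}\,2^{-j_e},\qquad m(z,j\mid b')=\frac{u_z}{N}\,2^{\,j_e-G-1}.
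$$

Under each profile $a$, all the remaining probability is spread uniformly over the signals with label $a$.

*Player 1* observes the pair $e=(b,b')$ containing the profile, together with a number $k\in\{0,\dots,G\}$:

$$
g_1(e,k\mid b)=\frac{2^{\,k-G}}{Z},\qquad g_1(e,k\mid b')=\frac{2^{-k}}{Z},\qquad Z=2-2^{-G}.
$$

Under $a_0$ he observes a separate symbol. *Any other player* observes the profile.

Under a profile in the pair $e$, each of the $N-1$ labels outside $e$ has probability at most $1/(NG)$. Hence $m$ is well defined, and

$$
\mathbb P_a[\text{the label is }a]\ge1-1/G\qquad\text{for all }a.\tag{3}
$$

Put

$$
\gamma=\log\frac{G}{6\log(32NC)},\qquad\text{so that}\qquad \gamma\ge\log\Lambda-O(1).
$$

**Proposition 4.** The structure $\mathcal M^*$ is $\varepsilon$-revealing. Let $W$ be a discrete variable drawn from $Q$ by any channel, independently of $(A,S_1)$ given $Q$. If $(S_1,W)$ is $C\varepsilon$-perfect, then:

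1. $W$ takes at least $2^{\lfloor N/2\rfloor\gamma}$ values;
2. $I(Q;W\mid A=a)\ge|\mathcal E_a|(\gamma-1)$ for every profile $a$.

*Proof.* See Appendix D.

### D. Main Result

**Theorem 1.** Let $C_0\le C\le1/\varepsilon$, and let the profiles be i.i.d. with a full-support law $p$. Then

$$
\Pi^\infty(p,\varepsilon,C)=\kappa(p)\log\Lambda+O(1).
$$

The upper bound is obtained by compressing the messages $X$. The lower bound holds on $\mathcal M^*$ for every block code.

*Proof.* See Appendix E.

With the normalization of [1], the worst-case price of re-establishing $C\varepsilon$-perfect monitoring is

$$
\frac{\Pi^\infty(p,\varepsilon,C)}{H(A)}=\frac{\kappa(p)\log\Lambda+O(1)}{H(A)} .
$$

For fixed $C$ and $N\ge3$, it grows like $\log\log(1/\varepsilon)$. This does not conflict with the sufficient conditions of [1]. It measures the cost of going beyond them.

The lower bound involves one imperfectly informed player, while the upper bound serves any number of players with one public message. Private messages, an extension suggested in [1], can therefore lower the worst-case rate per player by at most $O(1)$.

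The case $\varepsilon=0$ behaves differently. Join two profiles by an edge when some private signal is possible under both. In a $0$-revealing structure, the profiles compatible with $q$ form an independent set; this is the idea behind the painting condition of [1]. Naming a maximal independent set that contains them restores perfect monitoring. There are at most $3^{N/3}$ such sets [14], so the price at $\varepsilon=0$ is at most $\frac N3\log3$ bits.

## IV. One-shot Reconstruction of Almost Perfect Monitoring

We now require each message to arrive before the end of its stage. The price then depends on whether its length may vary.

### A. Messages of Fixed Length

**Theorem 2.** For $C_0\le C\le1/\varepsilon$,

$$
\Pi^1(\varepsilon,C)=\lfloor N/2\rfloor\log\Lambda+O(1).
$$

*Proof.* See Appendix F.

Thus $\Theta(\log^{\lfloor N/2\rfloor}(1/\varepsilon))$ messages are necessary and sufficient, in the worst case, to stay within any fixed factor $C>1$ of $\varepsilon$. The one-shot price of [1] is $\Pi^1/\log N$.

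### B. Messages of Variable Length

The authors of [1] point out that players might choose their actions so as to manipulate a block code. A prefix code for $X$ avoids this problem. Let the profile at stage $t$ be drawn from a law $p_t$ that depends arbitrarily on the history, including past messages.

**Theorem 3.** Let $C_0\le C\le1/\varepsilon$ and let $\mathcal M$ be $\varepsilon$-revealing. There are a prefix code for $X$ and one-stage decoders, none depending on the strategies, such that after every history:

1. each player's error probability, given any current profile, is at most $C\varepsilon$;
2. the expected message length is at most
$$
\kappa(p_t)\log\Lambda+O(1)\ \le\ \Big\lfloor\frac{N-1}2\Big\rfloor\log\Lambda+O(1).
$$

Conversely, on $\mathcal M^*$, every one-stage prefix code with precision $C\varepsilon$ has expected length at least $\lfloor\frac{N-1}2\rfloor\log\Lambda-O(1)$ under some profile.

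*Proof.* See Appendix F.

Comparing with Theorem 1, delay saves only $O(1)$ bits in the worst case once the length may vary.

## V. Prisoner's Dilemma

The power control game of [1] has two players, each choosing a low or a high power, so $N=4$. When both choose the low power with probability $2/3$, we have $H(A)\approx1.8366$. For the particular signals considered there, the reported price is about $0.5145$.

Now take $\mathcal M^*$ on the same game, and pair the profiles that share the action of player 1. Both players then know their own actions, and player 1 has a noisy signal about his opponent. By Theorem 1, the normalized price of this structure is

$$
\frac{\log\Lambda}{H(A)}+O(1),\qquad \frac1{H(A)}\approx0.544,
$$

and no $\varepsilon$-revealing structure for this game costs more, up to $O(1)$. By Theorem 2, fixed-length messages without delay need $2\log\Lambda+O(1)$ bits in the worst case.

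The reason for this cost can be read from the example. Suppose that player 1 has used the low power. The mediator's label then almost always names the true profile. However, the same signal occasionally arises when player 1 has used the high power. On those occasions, player 1 needs the level $j_e$ to infer his opponent's action. The mediator cannot tell these occasions apart from the usual ones. At almost every stage, he therefore spends about $\log\Lambda$ bits on the likelihood ratio of two profiles that were not played.

## VI. Concluding Remarks

We have determined the worst-case price of keeping the precision of a mediated monitoring structure within a factor $C$, with and without delay. One memoryless public message attains all three bounds up to an additive constant, and one example shows that they cannot be improved.

The constant depends on $N$ and $C_0$, and we have not optimized it. The results therefore describe the growth in $\Lambda$ for a fixed game, and they do not cover $C\to1$. They also rely on the conditional independence of the mediator's signal and the private signals. Finally, they are worst-case statements. We do not compute the price of each individual structure, which may be much smaller.

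## Appendix

We use the following standard fact [15]. The geometric law maximizes entropy for a given mean, so a nonnegative integer variable $Y$ satisfies

$$
H(Y)\le\log\big(3(1+\mathbb EY)\big).\tag{4}
$$

### A. Proof of Proposition 1

Both sides are continuous in $\pi$. We may therefore assume that all weights are positive, and that $\pi_am(q|a)\ne\pi_bm(q|b)$ for $a\neq b$ unless both vanish.

*The optimal rule.* For each pair $\{a,b\}$, split $\mathcal Q$ into an initial segment $I_{ab}$ of $\preceq_{ab}$ and its complement $I_{ba}$. Choose the split so that $I_{ab}$ contains all signals with $\pi_am(q|a)<\pi_bm(q|b)$, and $I_{ba}$ contains all signals with the reverse inequality. Under $a$, the maximum a posteriori rule errs with probability

$$
r_a=\mathbb P_a\Big[Q\in\bigcup_{b\ne a}I_{ab}\Big],
$$

and $B(\pi,Q)=\sum_a\pi_ar_a$.

Put $\alpha_{ab}=\mathbb P_a[Q\in I_{ab}]\le r_a$, and let $j_{ab}$ be the least $j\in[L]$ with $\alpha_{ab}\le\ell_j$. Then

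$$
I_{ab}\subseteq\{\xi_{ab}\le j_{ab}\},\qquad \ell_{j_{ab}}\le\lambda\alpha_{ab}+\ell_1.\tag{5}
$$

*A rule that uses only $h(q)$.* For every $q$ and every pair, at least one of $\zeta_{ab}(q)$ and $\zeta_{ba}(q)$ is nonnegative. Indeed, since $y(q)\in D$, some $q'$ satisfies $y_a(q)\le\xi_{ab}(q')$ and $y_b(q)\le\xi_{ba}(q')$. If $q'\preceq_{ab}q$, then $y_a(q)\le\xi_{ab}(q)$. Otherwise $q'\preceq_{ba}q$, and then $y_b(q)\le\xi_{ba}(q)$.

For each pair, use a fixed convention to choose a member $a$ with $\zeta_{ab}\ge0$, and call it the *referee*. Declare $a$ the loser of the pair if $y_a+\zeta_{ab}\le j_{ab}$, and declare $b$ the loser otherwise. At most one profile loses in no pair. Output that profile if it exists, and an arbitrary one if not.

*Its error.* Let $a$ be the true profile. Suppose that $q\notin I_{ab}$, but $a$ is declared the loser against $b$.

The referee cannot be $b$. If it were, $q\in I_{ba}$ and (5) would give $y_b+\zeta_{ba}\le\xi_{ba}\le j_{ba}$, so $b$ would lose. Hence $a$ is the referee and $y_a+\zeta_{ab}\le j_{ab}$. There are two cases.

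- If $\zeta_{ab}<T$, then $\xi_{ab}(q)\le j_{ab}$ and $q\notin I_{ab}$. By (1) and (5), this event has probability at most
$$
\ell_{j_{ab}}-\alpha_{ab}\le\delta\alpha_{ab}+\ell_1 .
$$
- If $\zeta_{ab}=T$, then $y_a\le j_{ab}-T$. By (2), (5) and the choice of $T$, this event has probability at most
$$
(N-1)\lambda^{-T}(\lambda\alpha_{ab}+\ell_1)\le\delta\alpha_{ab}+\ell_1 .
$$

Recall that $\alpha_{ab}\le r_a$ and $\ell_1\le\delta\varepsilon$. Summing over $b$, the error probability under $a$ is at most $r_a+2N\delta(r_a+\varepsilon)$. Since $2N\delta=(C-1)/4$, multiplying by $\pi_a$ and summing over $a$ proves the claim. ∎

### B. Proof of Proposition 2

Let $y\in\max D$. If $y_a=L$, put $\sigma(a)=a$. Otherwise, maximality gives some $b\ne a$ with $(y_a+1,y_b)\notin D_{ab}$, and we put $\sigma(a)=b$. In that case

$$
y_a=\max\{j:(j,y_b)\in D_{ab}\},
$$

so $y_b$ determines $y_a$. Fix one such map $\sigma$ for each $y$, and call it the *pattern* of $y$. There are at most $N^N$ patterns.

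*Item 1.* Iterating $\sigma$ from any profile leads to a fixed point or to a cycle of length at least 2. Hence $y$ is determined by its pattern and by one coordinate on each such cycle. There are at most $\lfloor N/2\rfloor$ such cycles.

*Item 2.* On $D_a(t)$ the coordinate $y_a$ is known, so we reset $\sigma(a)=a$. The remaining cycles of length at least 2 avoid $a$, and there are at most $\lfloor(N-1)/2\rfloor$ of them.

*Item 3.* Write $N=2\nu+1$. Call $y\in D_a(t)$ *paired* if its reset pattern has $\nu$ cycles of length at least 2. These cycles then form a perfect matching of $\mathcal A\setminus\{a\}$. Any other reset pattern accounts for at most $L^{\nu-1}$ points.

Let $y$ be paired, with $b$ matched to $c$. Then $(y_b+1,y_c)\notin D_{bc}$. Since $D_{bc}$ is downward closed, every $y'\in D$ satisfies

$$
y'_b>y_b\ \Longrightarrow\ y'_c<y_c.\tag{6}
$$

We claim that there are no paired points $y\in D_a(t)$ and $y'\in D_{a'}(t')$ with both $y'_a<y_a$ and $y_{a'}<y'_{a'}$. Suppose that there are, and put

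$$
F=\{b:y_b>y'_b\},\qquad F'=\{b:y'_b>y_b\}.
$$

Then $a\in F$ and $a'\in F'$. By (6), the matching of $y$ maps $F'$ injectively into $F\setminus\{a\}$, so $|F'|<|F|$. By symmetry $|F|<|F'|$, a contradiction.

It follows that either every paired $y\in D_a(t)$ has $y_{a'}\ge L-t'$, or every paired $y'\in D_{a'}(t')$ has $y'_a\ge L-t$. Consider the first case; the second is symmetric. A paired point of $D_a(t)$ is determined by its reset pattern, by $y_{a'}$, and by one coordinate on each of the other $\nu-1$ cycles. The coordinate $y_{a'}$ takes at most $t'+1$ values. So each reset pattern, paired or not, accounts for at most $(t'+1)L^{\nu-1}$ points, and

$$
|D_a(t)|\le N^N(t'+1)L^{\nu-1}.\qquad∎
$$

### C. Proof of Proposition 3

*Item 1.* Let $\pi\in\Delta(\mathcal A)$. For $s\in\mathcal S_i$, put $\pi^s_a=\pi_ag_i(s|a)$, so that $\sum_s|\pi^s|=1$. By conditional independence,

$$
B(\pi,(S_i,Q))=\sum_sB(\pi^s,Q),
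$$

and the same identity holds with $h(Q)$ in place of $Q$. The left side is at most $\varepsilon$. Applying Proposition 1 to each $\pi^s$ gives

$$
B\big(\pi,(S_i,h(Q))\big)\le\frac{1+C}{2}\,\varepsilon .
$$

This holds for every $\pi$. By the minimax theorem for finite zero-sum games, some randomized decoder $d(a\mid s,h)$ has error at most $\frac{1+C}2\varepsilon$ under every profile.

For each $(s,h)$, pick a profile $a^*$ with the largest probability $d(a\mid s,h)$. Round the other probabilities down to multiples of $1/V$, and give the remainder to $a^*$. Call the result $\tilde d$. For $a\ne a^*$ we have $d(a\mid s,h)\le1/2$, and so

$$
1-\tilde d(a\mid s,h)\le(1+2/V)\big(1-d(a\mid s,h)\big).
$$

The same inequality is trivial for $a^*$. The decoder $\tilde d$ can be implemented as a function of $(s,h,U)$. Its error is at most $C'\varepsilon$, where

$$
C'=(1+2/V)\frac{1+C}2<C .
$$

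*Item 2.* The variables $\zeta$ and $U$ together take at most $(T+2)^{N^2}V=O(1)$ values. Apply Proposition 2(1) and $L=O(\Lambda)$.

*Item 3.* It suffices to bound the entropy of $y(Q)$. Let $(\tau_a)_{a\in\mathcal A}$ be independent variables, where $\tau_a$ has the law of $L-y_a(Q)$ under $\mathbb P_a$. By (2), $\mathbb P[\tau_a\ge t]\le(N-1)\lambda^{-t}$. Hence $\mathbb E\tau_a\le(N-1)/\delta_0$, and $H(\tau_a)=O(1)$ by (4). Therefore

$$
H(y(Q)\mid A=a)\le\mathbb E\log|D_a(\tau_a)|+O(1).\tag{7}
$$

If $N$ is even, Proposition 2(2) bounds the right side by $(\frac N2-1)\log L+O(1)$.

If $N$ is odd, put $\tau=\sum_a\tau_a$. By Proposition 2(3), in every realization all profiles but at most one satisfy

$$
|D_a(\tau_a)|\le N^N(1+\tau)L^{(N-3)/2}.
$$

The exceptional profile satisfies $|D_a(\tau_a)|\le N^NL^{(N-1)/2}$, by Proposition 2(2). Thus

$$
\sum_ap(a)\log|D_a(\tau_a)|\le\Big(\frac{N-3}2+\max_ap(a)\Big)\log L+\log\big(N^N(1+\tau)\big).
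$$

Take expectations, and use $\mathbb E\log(1+\tau)\le\log(1+\mathbb E\tau)=O(1)$. Together with (7) and $L=O(\Lambda)$, this proves the claim. ∎

### D. Proof of Proposition 4

*The structure is $\varepsilon$-revealing.* Player 1 recognizes $a_0$. Otherwise he sees $(e,k)$ with $e=(b,b')$, and he is given $(z,j)$. If $z\in e$, he outputs $z$. This is correct, because label $b$ is impossible under $b'$ and conversely. If $z\notin e$, he outputs $b$ when $j_e\le k$, and $b'$ otherwise.

Under $b$, his error probability is

$$
\frac{N-1}{NG}\sum_{k=0}^{G-1}\frac{2^{k-G}}{Z}\sum_{j=k+1}^{G}2^{-j}\le2^{-G}.
$$

Under $b'$, it is

$$
\frac{N-1}{NG}\sum_{k=1}^{G}\frac{2^{-k}}{Z}\sum_{j=1}^{k}2^{j-G-1}\le2^{-G}.
$$

Since $2^{-G}\le\varepsilon$, the structure is $\varepsilon$-revealing.

*The variable $W$ nearly determines every level.* Let $d(w,s)$ be a decoder with error at most $C\varepsilon$ under every profile. Fix a label $z$. Write $\mathbb E_z$, $H_z$ and $I_z$ for quantities computed when $Q=(z,J)$, with $J$ uniform on $[G]^{\mathcal E_z}$ and $W$ drawn from $Q$ by its channel.

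For $e=(b,b')\in\mathcal E_z$, define

$$
\hat J_e=\min\big(\{k:\ d(W,(e,k))=b\}\cup\{G+1\}\big).
$$

If $J_e<\hat J_e$, the private signal $(e,\hat J_e-1)$ is not decoded as $b$. Counting only these errors, and using $Z\le2$, we get

$$
C\varepsilon\ \ge\ \frac1N\,\mathbb E_z\Big[2^{-J_e}\,\frac{2^{\hat J_e-1-G}}{Z};\ J_e<\hat J_e\Big]\ \ge\ \frac{2^{-G-2}}N\,\mathbb E_z\big[2^{\hat J_e-J_e};\ J_e<\hat J_e\big].
$$

If $J_e\ge\hat J_e$, the private signal $(e,\hat J_e)$ is decoded as $b$, which is an error under $b'$. Hence

$$
C\varepsilon\ \ge\ \frac1N\,\mathbb E_z\Big[2^{J_e-G-1}\,\frac{2^{-\hat J_e}}{Z};\ J_e\ge\hat J_e\Big]\ \ge\ \frac{2^{-G-2}}N\,\mathbb E_z\big[2^{J_e-\hat J_e};\ J_e\ge\hat J_e\big].
$$

Adding the two inequalities and using $\varepsilon<2^{1-G}$ gives

$$
\mathbb E_z\,2^{|J_e-\hat J_e|}\le16NC .
$$

By Jensen's inequality, $\mathbb E_z|J_e-\hat J_e|\le\log(16NC)$. The estimate $\hat J_e$ is a function of $W$. Spending one bit on the sign of $J_e-\hat J_e$ and applying (4), we obtain

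$$
H_z(J_e\mid W)\le\log\big(6\log(32NC)\big).
$$

Since $H_z(J)=|\mathcal E_z|\log G$, subadditivity of conditional entropy yields

$$
I_z(J;W)\ge|\mathcal E_z|\,\gamma.\tag{8}
$$

*Item 1.* Apply (8) with $z=*$, for which $|\mathcal E_*|=\lfloor N/2\rfloor$.

*Item 2.* We may assume $\gamma>1$. The label is a function of $Q$, so conditioning on it cannot increase $I(Q;W\mid A=a)$. Given $A=a$ and label $a$, the vector $J$ is uniform. By (3) and (8),

$$
I(Q;W\mid A=a)\ge\Big(1-\frac1G\Big)|\mathcal E_a|\,\gamma\ge|\mathcal E_a|(\gamma-1),
$$

where the last step uses $\gamma\le G$. ∎

### E. Proof of Theorem 1

*Upper bound.* The messages $X_1,\dots,X_n$ are i.i.d. By Proposition 3(3),

$$
H(X)\le\log N+H(X\mid A)\le\kappa(p)\log\Lambda+O(1).
$$

By the source coding theorem [15], they can be conveyed at any rate above $H(X)$ with a failure probability $\eta_n\to0$. Each player then decodes stage by stage, as in Proposition 3(1). His error probability given $A_t=a$ is at most $C'\varepsilon+\eta_n/p(a)$. This is below $C\varepsilon$ for large $n$.

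*Lower bound.* Take $\mathcal M^*$. If $N$ is odd, let $a_0$ be a most likely profile. Then $\sum_ap(a)|\mathcal E_a|=\kappa(p)$ for both parities of $N$.

Consider an $(n,M)$-code with precision $C\varepsilon$. Let $\Phi$ be its message, and let $S^n$ be the signals of player 1. Following the usual Wyner–Ziv converse [4], put

$$
W_t=\big(\Phi,(A_u,S_u)_{u\ne t}\big).
$$

The stages are independent, so

$$
\begin{aligned}
\log M&\ge I(Q^n;\Phi\mid A^n,S^n)\\
&=\sum_tI(Q_t;W_t,Q^{t-1}\mid A_t,S_t)\\
&\ge\sum_tI(Q_t;W_t\mid A_t,S_t)=\sum_tI(Q_t;W_t\mid A_t).
\end{aligned}
$$

The last equality holds because $S_t$ is independent of $(Q_t,W_t)$ given $A_t$. Moreover, $W_t$ is independent of $(A_t,S_t)$ given $Q_t$, and $\hat A_{1,t}$ is a function of $(W_t,S_t)$.

Let $\theta$ be uniform on $[n]$ and independent of everything else, and put $W=(W_\theta,\theta)$. The triple $(A_\theta,Q_\theta,S_\theta)$ has the one-stage law. By Definition 2, $W$ satisfies the hypotheses of Proposition 4. Therefore

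$$
\frac1n\log M\ \ge\ I(Q_\theta;W\mid A_\theta)\ \ge\ \kappa(p)(\gamma-1)\ \ge\ \kappa(p)\log\Lambda-O(1).\qquad∎
$$

### F. Proofs of Theorems 2 and 3

*Theorem 2.* The upper bound follows from items 1 and 2 of Proposition 3. The lower bound is Proposition 4(1), applied with $W$ equal to the message. ∎

*Theorem 3.* Let $P_a$ be the law of $X$ under the profile $a$. Use a Shannon code [15] for the mixture $\frac1N\sum_aP_a$. For every $a$, the word for $x$ has length at most $1+\log\big(N/P_a(x)\big)$. Its expected length under $a$ is therefore at most $H(X\mid A=a)+\log N+1$.

Given the current profile, the current signals and $U$ are independent of the history. Items 1 and 3 of Proposition 3 thus apply after every history, the latter with $p=p_t$. This gives both upper bounds, since $\kappa(p_t)\le\lfloor(N-1)/2\rfloor$.

For the converse, let $W$ be the transmitted word. Take $a=a_0$ if $N$ is odd, and any profile $a$ if $N$ is even. Then $|\mathcal E_a|=\lfloor(N-1)/2\rfloor$. By Kraft's inequality and Proposition 4(2), the expected length under $a$ is at least

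$$
H(W\mid A=a)\ \ge\ I(Q;W\mid A=a)\ \ge\ \Big\lfloor\frac{N-1}2\Big\rfloor(\gamma-1)\ \ge\ \Big\lfloor\frac{N-1}2\Big\rfloor\log\Lambda-O(1).\qquad∎
$$
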